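\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Universality of Steady States of Reversible Reaction Networks with a Single Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how singular the moiety conserved steady states of a reversible, mass-conserving network with mass-action kinetics can be. If the stoichiometric matrix has a trivial kernel, the steady state is known to be unique and regular. We study networks with a one-dimensional kernel and deficiency one, in which all reactions have the form $A+B\rightleftharpoons C$. With suitably chosen rate constants, they realise every nonempty compact real algebraic set as a steady-state set, and every singularity of a polynomial mapping up to a smooth factor. The force driving the cycle can be arbitrarily small if the network is allowed to grow. This yields a characterisation of the steady-state sets of all reversible mass-conserving networks, and settles the questions of Boros, Craciun, and Yu on the least deficiency and degree that permit infinitely many steady states. With no restriction on the driving force, we further show that the worst order of H\"older metric subregularity among bimolecular networks with at most $m$ species is $2^{-\Theta(m)}$, already with one cycle. For one-cycle networks, attaining an inverse-polynomial residual is PPAD-hard, and approximating an exact steady state to a prescribed distance is $\mathrm{FIXP}_a$-hard.
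\end{abstract}

\section{Introduction}

We are concerned with the zeros of the mapping that describes the steady states of a biochemical reaction network. A network with $m$ species and $n$ reversible reactions has forward and reverse stoichiometric matrices $F,R\in\mathbb{Z}_+^{m\times n}$, with columns $F_j,R_j$, and net reaction rates
\[
v_j(c):=k_{f,j}\,c^{F_j}-k_{r,j}\,c^{R_j},\qquad j=1,\dots,n,
\]
where $c\in\R^m_{++}$ is the vector of concentrations. Set $N:=R-F$, let $\bar N$ consist of a maximal set of independent rows of $N$, and let the rows of $L$ be a basis of the left null space of $N$. The \emph{moiety conserved steady states} with totals $l_0$ correspond to the solutions of
\begin{equation}\label{eq:h}
h(x):=H(\exp(x))=0,\quad x\in\R^m,\qquad\text{with }H(c):=\begin{pmatrix}\bar Nv(c)\\ Lc-l_0\end{pmatrix}.
\end{equation}
We write $\Omega$ for the set of zeros of $h$, $\mathcal S:=\exp(\Omega)$ for the steady-state set, and $\psi:=\frac12\|h\|^2$ for the merit function. The word \emph{network} includes the rate constants and the totals, and we always assume:
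\begin{description}
\item[(A1)] $k_f,k_r\in\R^n_{++}$, and $l_0=Lc_0$ for some $c_0\in\R^m_{++}$;
\item[(A2)] mass is conserved, i.e., the left null space of $N$ contains a positive vector.
\end{description}

Since $h$ is real analytic, it is \emph{H\"older metrically subregular} at each $x^*\in\Omega$: there are $\delta\in{]0,1]}$ and $\beta,\mathtt r>0$ with
\begin{equation}\label{eq:holder}
\beta\,\dist(x,\Omega)\le\|h(x)\|^{\delta},\quad\forall x\in\mathbb B(x^*,\mathtt r).
\end{equation}
We call the supremum of such $\delta$ the \emph{order} of the zero $x^*$. Ahookhosh, Arag\'on Artacho, Fleming, and Vuong \cite{AAFV} found numerically that the Jacobian of $h$ tends to be rank deficient at its zeros, and analysed the Levenberg--Marquardt method under \eqref{eq:holder}. Ahookhosh, Fleming, and Vuong \cite{AFV} then gave two globalised versions, LMLS and LMTR, with an $\mathcal O(\varepsilon^{-2})$ complexity analysis for stationary points of $\psi$. In their experiments both methods reached zeros of $h$, which the theory does not guarantee. These works leave open what $\Omega$ can look like, how small the order can be, and whether the chemical structure of $h$ makes its zeros easy to find.

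Reaction network theory suggests that the answers should depend on the number $\dim\ker N$ of independent \emph{cycles}, or on the \emph{deficiency}. The latter is $\dim\ker N$ minus the cycle rank of the graph whose vertices are the complexes $F_j,R_j$ and whose edges are the reactions. A reversible network of deficiency zero has a unique steady state \cite{HJ,Feinberg}. The same holds for deficiency one if this graph is connected \cite{Feinberg}, and there are finitely many steady states if it has two components \cite{Boros13}. For any deficiency, a steady state exists \cite{Boros19}, and their number is finite for generic parameters \cite{FHP}.

The work closest to ours is that of Boros, Craciun, and Yu \cite{BCY}, who constructed weakly reversible and reversible systems with a continuum of steady states by giving all equations a common factor. One of their weakly reversible examples has degree four and deficiency four. They asked for the least possible degree and deficiency, and whether the common factor is needed. They also proposed low degree or low deficiency as candidate conditions for finiteness. On the computational side, Reis \cite{Reis} proved NP-hardness of a steady-state problem for second-order kinetics; for \eqref{eq:h}, in contrast, a solution always exists. Fleming and Thiele \cite{FT} have recently proposed computing steady states by a sequence of conic programs.

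\subsection{Motivation and contribution}

A network needs at least one cycle to have a steady state away from equilibrium. If $\ker N$ is spanned by a primitive integer vector $\gamma$, the only thermodynamic force is the \emph{affinity} $\mathcal A:=|\gamma^T\ln(k_f/k_r)|$, and changing a single rate constant restores detailed balance. One might expect such networks to be nearly as simple as those at equilibrium. We show that this is false for \emph{ring networks}, which consist of a ring of reversible Michaelis--Menten enzymes inhibited by their own metabolites. They have one cycle and deficiency one, and all their reactions have the form $A+B\rightleftharpoons C$.

Our main result (Theorem~\ref{thm:main}) is that the fixed-point equation of any polynomial mapping of a simplex into its interior is, up to regular auxiliary equations, exactly the system \eqref{eq:h} of a ring network. We also prove the following.
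\begin{itemize}
\item Up to isomorphism, the steady-state sets of networks satisfying (A1)--(A2) are precisely the nonempty compact unions of connected components of real algebraic sets. Each of them occurs in a ring network with any prescribed affinity $\mathcal A>0$. So does each polynomial singularity, up to a smooth factor (Theorem~\ref{thm:sets}). In particular, the least deficiency sought in \cite{BCY} is one, the least degree is two, and no common factor is needed.
\item In networks with at most bimolecular complexes, each zero has order at least $\frac12\,9^{1-m}$. There are ring networks with $m=18q+21$ species and a zero of order $2^{-q}$ (Theorem~\ref{thm:order}).
\item LMTR, and LMLS with the parameters used in \cite{AFV}, can fail to reach a zero from an open set of starting points, even when the zero is unique and regular (Proposition~\ref{prop:trap}).
\item For ring networks whose data and their reciprocals are polynomially bounded, making $\|h(x)\|$ polynomially small is PPAD-hard. Making $\dist(x,\Omega)$ smaller than a given tolerance is $\mathrm{FIXP}_a$-hard (Theorem~\ref{thm:hard}).
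\end{itemize}
These are worst-case statements with specially chosen rate constants. Theorem~\ref{thm:sets} gives no bound on the size of the network, and the networks in Theorems~\ref{thm:order} and~\ref{thm:hard} have large affinity.

The mechanism is that of a voltage divider. All enzymes on the ring carry the same flux, so the affinity is shared among them according to how strongly each is inhibited. The shares determine the concentrations, which in turn determine the inhibition. A single cycle therefore poses a fixed-point problem of arbitrary dimension. To make this exact, we use binding polynomials \cite{WG}, the standard elimination of intermediates (cf.\ \cite{FW}), P\'olya's theorem \cite{Polya}, and a correction that makes the amount of bound metabolite constant. Placing arbitrary behaviour on a simplex is reminiscent of Smale's construction for competing species \cite{Smale}. Universality theorems of a similar form are known for Nash equilibria \cite{Datta} and moduli spaces \cite{Vakil}.

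The paper is organised as follows. Section~2 introduces ring networks and reduces their steady-state equations. Section~3 proves the realisation theorem. Section~4 treats zero sets and orders, and Section~5 draws the algorithmic consequences. Section~6 concludes.

\section{Networks with a single cycle}

We begin with the restrictions that hold for all networks, and with the classical equilibrium case.

\begin{prop}\label{prop:basic}
Let (A1) and (A2) hold. Then,
\begin{description}
\item[(i)] $\mathcal S$ is nonempty, compact, and a union of connected components of a real algebraic set;
\item[(ii)] if $\ln(k_f/k_r)$ is orthogonal to $\ker N$, then $h$ has a unique zero, and its Jacobian is nonsingular there.
\end{description}
\end{prop}

\begin{proof}
A weakly reversible mass-action system has a positive steady state in each positive stoichiometric class \cite[Theorem~1]{Boros19}, so $\mathcal S\neq\emptyset$. By (A2), $\mathcal S$ is bounded. Suppose that its closure contains a boundary point of the orthant. The curve selection lemma \cite{BCR} gives an analytic arc $c(t)$ starting at this point, with $c(t)\in\mathcal S$ for small $t>0$. Let $w_i\ge0$ be the order of vanishing of $c_i$ at $t=0$; then $w\ne0$.

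The two terms of $v_j(c(t))$ vanish to the orders $w^TF_j$ and $w^TR_j$. Hence $(w^TN_j)\,v_j(c(t))>0$ for small $t>0$ whenever $w^TN_j\neq0$. These products sum to zero, so $w^TN=0$. Thus $w^Tc(t)$ is a positive constant, although it tends to zero. This contradiction shows that $\mathcal S$ is compact. It is also open in the algebraic set $H^{-1}(0)$, which gives Assertion~(i).

In Assertion~(ii), the network is detailed balanced, so it has a unique steady state $c$, and $v(c)=0$ \cite{HJ,Feinberg}. A vector $u$ in the kernel of the Jacobian satisfies $N\,\mathrm{diag}(k_{f,j}c^{F_j})N^Tu=0$ and $L\,\mathrm{diag}(c)u=0$. The first equation places $u$ in the range of $L^T$, and the second then gives $u=0$.
\end{proof}

Let us now define ring networks. Fix $d\ge2$, read the index $j$ modulo $d$, and write $s(y):=y_1+\dots+y_d$. The data are positive numbers $a_j,b_j,T_j,l$ and polynomials $Z_j(y)$, for $j=1,\dots,d$. We require that the coefficients of $Z_j$ be nonnegative, that $y_j$ and $y_{j+1}$ occur in $Z_j$, and that each divisor of a monomial occurring in $Z_j$ also occur. Let $I_j\subset\mathbb Z^d_+$ be the set of exponents that occur.

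Let $\theta_j>0$ be the largest number for which $\theta_ja_j$ and $\theta_jb_j$ are at most half the coefficients of $y_j$ and $y_{j+1}$ in $Z_j$, respectively. Then
\[
Z_j(y)=\theta_j(a_jy_j+b_jy_{j+1})+\sum_{\alpha\in I_j}\zeta_{j\alpha}y^\alpha,\qquad\zeta_{j\alpha}>0.
\]
For $\alpha\ne0$, let $i(\alpha)$ be the first index with $\alpha_i>0$, and let $\alpha'$ be obtained from $\alpha$ by lowering that entry by one.

\begin{defn}
The \emph{ring network} with these data has the species $Y_j$, $W_j$, and $E_{j\alpha}$ ($\alpha\in I_j$), with concentrations $y_j$, $w_j$, and $e_{j\alpha}$. Its reactions and their net rates are
\begin{align}
E_{j0}+Y_j&\rightleftharpoons W_j, & v_j'&=\frac{2\theta_ja_j\,y_je_{j0}/\zeta_{j0}-w_j}{\theta_jT_j},\label{eq:r1}\\
W_j&\rightleftharpoons E_{j0}+Y_{j+1}, & v_j''&=\frac{w_j-2\theta_jb_j\,y_{j+1}e_{j0}/\zeta_{j0}}{\theta_jT_j},\label{eq:r2}\\
E_{j\alpha'}+Y_{i(\alpha)}&\rightleftharpoons E_{j\alpha}, & v_{j\alpha}&=\frac{\zeta_{j\alpha}}{\zeta_{j\alpha'}}\,y_{i(\alpha)}e_{j\alpha'}-e_{j\alpha}\quad(\alpha\neq0).\label{eq:r3}
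\end{align}
The equations $Lc=l_0$ are
\begin{equation}\label{eq:cons}
w_j+\sum_{\alpha}e_{j\alpha}=T_j\quad(j=1,\dots,d),\qquad s(y)+\sum_j\Big(w_j+\sum_\alpha|\alpha|\,e_{j\alpha}\Big)=l,
\end{equation}
and $\bar N$ is obtained from $N$ by deleting the rows of $Y_1,E_{10},\dots,E_{d0}$.
\end{defn}

The next lemma verifies the structural claims, including the kinetic consistency condition $\mathrm{rank}[F,R]=m$ assumed in \cite{AFV}.

\begin{lem}\label{lem:structure}
A ring network satisfies (A1) and (A2), and the above choices of $\bar N$ and $L$ are admissible. It has one cycle, deficiency one, and affinity $|\sum_j\ln(a_j/b_j)|$. If some $Z_j$ has degree at least two, then $\mathrm{rank}[F,R]=m$.
\end{lem}

\begin{proof}
Let $v\in\R^n$ be arbitrary. For fixed $j$, the reactions \eqref{eq:r3} make the species $E_{j\alpha}$ a tree rooted at $E_{j0}$. The entry $v_{j\alpha}$ is the sum of the entries of $Nv$ over the subtree rooted at $E_{j\alpha}$. The entry of $Nv$ at $W_j$ is $v_j'-v_j''$, and that at $Y_j$ is $v_{j-1}''-v_j'$ minus some entries belonging to \eqref{eq:r3}. Consequently,
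\begin{equation}\label{eq:flux}
v_{j\alpha},\quad v_j'-v_j'',\quad v_j'-v_1'\quad\text{are all }\ \mathcal O(\|\bar Nv\|),
\end{equation}
with a constant polynomial in $m$.

Let $\gamma$ equal one on \eqref{eq:r1}--\eqref{eq:r2} and zero on \eqref{eq:r3}. Then $N\gamma=0$, so \eqref{eq:flux} gives $\ker\bar N=\ker N=\R\gamma$. Since $m=n+d$, the $n-1$ rows of $\bar N$ are independent, and the $d+1$ independent conservation laws \eqref{eq:cons} span the left null space. Their sum is positive, which is (A2). Any positive totals are attained by taking the bound forms small, which gives (A1).

The complex $E_{10}+Y_1$ belongs to just one reaction in the support of $\gamma$. Hence $\gamma$ is not a cycle of the graph of complexes, and the deficiency is one. The affinity is read off from \eqref{eq:r1}--\eqref{eq:r2}.

Finally, a vector orthogonal to all complexes is a combination of the laws \eqref{eq:cons}, say with coefficients $\lambda_1,\dots,\lambda_d,\lambda_0$. The complexes $W_j$ give $\lambda_j+\lambda_0=0$ for all $j$, and a complex $E_{j\alpha}$ with $|\alpha|=2$ gives $\lambda_j+2\lambda_0=0$. The vector is therefore zero.
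\end{proof}

We write $A\asymp B$ if each of two nonnegative functions is at most a constant multiple of the other. The following notion makes precise the sense in which a network reproduces a given system.

\begin{defn}
Let $\Phi$ be an analytic mapping on an open subset $U$ of an affine space. We call $h$ a \emph{suspension} of $\Phi$ if there is an analytic diffeomorphism $x\mapsto(\pi(x),\omega(x))$ of $\R^m$ onto an open subset of $U\times\R^{m-\dim U}$ containing $U\times\{0\}$ such that, on every compact set,
\[
\|h(x)\|\asymp\|\Phi(\pi(x))\|+\|\omega(x)\|.
\]
\end{defn}

In these coordinates, $\Omega=\Phi^{-1}(0)\times\{0\}$, and near a zero we have $\dist(x,\Omega)\asymp\dist(\pi(x),\Phi^{-1}(0))+\|\omega(x)\|$. Hence corresponding zeros of $h$ and $\Phi$ have the same order.

For a ring network, set $\ell_j(y):=a_jy_j-b_jy_{j+1}$ and
\begin{equation}\label{eq:G}
\varphi_j:=\frac{\ell_j}{Z_j},\qquad\tau(y):=s(y)+\sum_jT_j\frac{y^T\nabla Z_j(y)}{Z_j(y)},\qquad G:=(\varphi_1-\varphi_2,\dots,\varphi_{d-1}-\varphi_d,\ \tau-l).
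\end{equation}
We split $c=(y,\widehat c)$, and let $\Gamma(y)$ be the value of $\widehat c$ given by
\begin{equation}\label{eq:Gamma}
e_{j\alpha}=\frac{T_j\zeta_{j\alpha}y^\alpha}{Z_j(y)},\qquad w_j=\frac{T_j\theta_j(a_jy_j+b_jy_{j+1})}{Z_j(y)}.
\end{equation}
The subsequent proposition eliminates the enzymes while keeping track of the residual.

\begin{prop}\label{prop:elim}
On each bounded subset of $\R^m_{++}$,
\begin{equation}\label{eq:elim}
\|H(c)\|\asymp\|G(y)\|+\|\widehat c-\Gamma(y)\|.
\end{equation}
In particular, $h$ is a suspension of $G$ on $\R^d_{++}$. If the degrees of the $Z_j$ are bounded, the constants in \eqref{eq:elim} are polynomial in $m$, the bound on $c$, and a common bound on the positive data and their reciprocals.
\end{prop}

\begin{proof}
At $c=(y,\Gamma(y))$, we have $v_{j\alpha}=0$ and $v'_j=v''_j=\varphi_j(y)$, and the left sides of \eqref{eq:cons} equal $T_j$ and $\tau(y)$. Thus $H(y,\Gamma(y))$ consists of the entries of $G(y)$ and zeros. Since $Z_j\ge\zeta_{j0}$, the mapping $\Gamma$ is bounded on bounded sets, where $H$ is Lipschitz. It therefore suffices to prove $\widehat c-\Gamma(y)=\mathcal O(\varepsilon)$ for $\varepsilon:=\|H(c)\|$.

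Set $t_j:=e_{j0}/\zeta_{j0}$. From \eqref{eq:flux}, \eqref{eq:r3}, and induction on $|\alpha|$, we obtain $e_{j\alpha}=t_j\zeta_{j\alpha}y^\alpha+\mathcal O(\varepsilon)$. From $v_j'-v_j''=\mathcal O(\varepsilon)$, we obtain $w_j=t_j\theta_j(a_jy_j+b_jy_{j+1})+\mathcal O(\varepsilon)$. Now \eqref{eq:cons} gives $t_jZ_j(y)=T_j+\mathcal O(\varepsilon)$, so \eqref{eq:Gamma} holds up to $\mathcal O(\varepsilon)$. The induction has at most $\deg Z_j$ steps, and each estimate loses a polynomial factor, which proves the last claim.
\end{proof}

\section{Realisation of polynomial fixed-point problems}

Let $\Delta:=\{\xi\in\R^d_{++}\mid s(\xi)=1\}$, with closure $\overline\Delta$. For $\rho\in{]0,1[}$, set
\[
\Delta_\rho:=\{\xi\in\Delta\mid\xi_j>\rho\,\xi_{j+1},\ j=1,\dots,d\}.
\]
This is a relatively open convex neighbourhood of the barycentre. Each compact subset of $\Delta$ lies in $\Delta_\rho$ for small $\rho$, so the next theorem applies to every polynomial mapping $Q:\overline\Delta\to\Delta$.

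We shall use P\'olya's theorem \cite{Polya}: if a homogeneous polynomial $P$ is positive on $\overline\Delta$, then, for all large $i$, every monomial of degree $i+\deg P$ has a positive coefficient in $s^iP$.

\begin{thm}\label{thm:main}
Let $d\ge2$, $\rho\in{]0,1[}$, and let $Q:\overline\Delta\to\Delta_\rho$ be a polynomial mapping. Then,
\begin{description}
\item[(i)] there is a ring network with $d$ enzymes and affinity $d\ln(1/\rho)$ whose mapping $h$ is a suspension of $Q-\mathrm{id}$ on $\Delta$, with $\pi(x)=y/s(y)$. Its steady states are the points $(\xi,\Gamma(\xi))$ with $Q(\xi)=\xi$;
\item[(ii)] suppose that $\rho\le\frac12$, that $\Lambda\ge\max\{d,1/\rho\}$, and that each $Q_j-\rho Q_{j+1}$ is given as a form of degree $D\ge1$ in which every monomial of degree $D$ has a coefficient in $[1/\Lambda,\Lambda]$. Then $m$, the rate constants, the totals, and their reciprocals are at most $\Lambda^\kappa$, where $\kappa$ depends only on $D$, and
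\[
\|Q(\pi(x))-\pi(x)\|\le\Lambda^\kappa\|h(x)\|\quad\text{whenever }\|h(x)\|\le1.
\]
For fixed $D$ and rational data, the network is computable in polynomial time.
\end{description}
\end{thm}

\begin{proof}
Take $a_j=1$, $b_j=\rho$, and $T_j=1$, so that $\ell_j(y)=y_j-\rho y_{j+1}$. The polynomials $\ell_j\circ Q$ are positive on $\overline\Delta$. Homogenising with $s$ and applying P\'olya's theorem, we find forms $P_j$ of a common degree $D\ge1$, with all coefficients positive, such that $P_j=\ell_j\circ Q$ on $\overline\Delta$. In Assertion~(ii), we use the given forms.

The $P_j$ cannot serve as the $Z_j$, because they lack monomials of lower degree. We supply these without changing the value or the gradient on $\Delta$. Let
\[
r(t):=\sum_{i=0}^{D-1}\Big(t^i-(D+1-i)\,t^D+(D-i)\,t^{D+1}\Big).
\]
Each summand has a double zero at $t=1$. The coefficient of $t^D$ in $r$ is $-D(D+3)/2$, and all other coefficients up to degree $D+1$ are positive. Let $p_{\min}$ be the least coefficient of the $P_j$, and define
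\[
Z_j(y):=P_j(y)+\frac{p_{\min}}{D(D+3)\,D!}\;r(s(y)),\qquad l:=1+dD.
\]
The coefficients of $s^D$ are at most $D!$. Hence every monomial of degree at most $D+1$ has a positive coefficient in $Z_j$, and these data define a ring network with the stated affinity.

We first show that the last conservation law confines $y$ to $\Delta$. For $\xi\in\Delta$, the identities $r(1)=r'(1)=0$ and Euler's formula give
\[
Z_j(\xi)=P_j(\xi),\qquad\xi^T\nabla Z_j(\xi)=D\,Z_j(\xi),\qquad\tau(\xi)=l.
\]
The function $t\mapsto\ln Z_j(e^t\xi)$ is the logarithm of a sum of exponentials, so it is convex. Its derivative is $y^T\nabla Z_j(y)/Z_j(y)$ at $y=e^t\xi$. Thus $\tau-s$ is nondecreasing along rays, and
\[
|\tau(y)-l|\ge|s(y)-1|,\quad\forall y\in\R^d_{++}.
\]
For $\xi=y/s(y)$, we have $\|y-\xi\|\le|s(y)-1|$. As $G$ is Lipschitz on bounded subsets of $\R^d_+$, it follows that, on such sets,
\begin{equation}\label{eq:radial}
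\|G(y)\|\asymp\|G(\xi)\|+|s(y)-1|.
\end{equation}

Next, we identify $G$ on $\Delta$. There,
\begin{equation}\label{eq:phi}
P_j(\xi)\,\big(1-\varphi_j(\xi)\big)=\ell_j\big(Q(\xi)-\xi\big).
\end{equation}
The right sides sum to $(1-\rho)\,s(Q(\xi)-\xi)=0$. Hence $1$ is a weighted mean of the numbers $\varphi_j(\xi)$, which implies $\|G(\xi)\|\asymp\max_j|1-\varphi_j(\xi)|$. The $P_j$ are bounded above and away from zero on $\overline\Delta$, and the singular values of $\ell=(\ell_1,\dots,\ell_d)$ lie in $[1-\rho,1+\rho]$. By \eqref{eq:phi}, $\|G(\xi)\|\asymp\|Q(\xi)-\xi\|$.

Combining this with \eqref{eq:elim} and \eqref{eq:radial}, we obtain, for bounded $c$,
\[
\|H(c)\|\asymp\|Q(\xi)-\xi\|+|s(y)-1|+\|\widehat c-\Gamma(y)\|.
\]
This is Assertion~(i), with $\omega:=(s(y)-1,\widehat c-\Gamma(y))$.

Under the hypotheses of Assertion~(ii), we have $m=2d+d\binom{d+D+1}{D+1}$, and all data of the network and their reciprocals are bounded by a power of $\Lambda$. By \eqref{eq:cons}, $\|h(x)\|\le1$ implies $\|c\|_\infty\le l+1$. The constants in the above estimates are therefore bounded by a power of $\Lambda$ as well. The construction uses polynomially many rational operations on numbers of polynomial length.
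\end{proof}

The following example already answers the three questions of \cite{BCY} mentioned in the introduction.

\begin{example}
Let $d=3$, let $\bar\xi$ be the barycentre, and set
\[
\chi(\xi):=\tfrac53\big(\|\xi-\bar\xi\|^2-\tfrac1{15}\big),\qquad Q(\xi):=\xi+\chi(\xi)(\bar\xi-\xi).
\]
On $\overline\Delta$, we have $-\frac19\le\chi\le1$. If $\chi(\xi)>0$, then $Q(\xi)\in\Delta$ by convexity. Otherwise, $\|Q(\xi)-\bar\xi\|^2\le(\frac{10}9)^2\frac1{15}<\frac16$, and $\frac16$ is the squared inradius of $\Delta$. Hence $Q(\overline\Delta)\subset\Delta$, and Theorem~\ref{thm:main} gives a ring of three enzymes whose steady states form a circle and a point.

This network has deficiency one and quadratic equations. The equation of a leaf $E_{j\alpha}$ is the irreducible polynomial $v_{j\alpha}$, and leaves of different enzymes give nonproportional polynomials, so there is no common factor. Deficiency and degree are both minimal, since weakly reversible networks of deficiency zero, including those of first order, have a unique steady state in each class \cite{Feinberg}.
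\end{example}

\section{Zero sets and orders of H\"older metric subregularity}

The first result of this section is the converse of Proposition~\ref{prop:basic}~(i), together with a local version that also preserves the size of the residual. Note that rescaling one rate constant by $e^{\pm\mathcal A}$ brings each of these networks under Proposition~\ref{prop:basic}~(ii).

\begin{thm}\label{thm:sets}
Let $\mathcal A>0$.
\begin{description}
\item[(i)] Let $K\subset\R^\nu$ be a nonempty compact union of connected components of a real algebraic set. Then there are a ring network with affinity $\mathcal A$ and an affine mapping that sends $\mathcal S$ bijectively onto $K$. The inverse is a rational mapping without poles on $K$.
\item[(ii)] Let $p:\R^\nu\to\R^{\nu'}$ be a polynomial mapping with $p(z^*)=0$. Then there are a ring network with affinity $\mathcal A$, a zero $x^*$ of $h$, and analytic coordinates $(z,u,\omega)$ near $x^*=(z^*,0,0)$, with $u\in\R^{\nu'}$, in which
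\[
\|h\|\asymp\|p(z)\|+\|\omega\|.
\]
In particular, the zeros $x^*$ of $h$ and $z^*$ of $p$ have the same order.
\end{description}
\end{thm}

\begin{proof}
In each part we specify $d$ and set $\rho:=e^{-\mathcal A/d}$. We identify the hyperplane $\{s=1\}$ affinely with $\R^{d-1}$, choosing the scale so that $\Delta_\rho$ contains a prescribed compact set.

We start with a construction common to both parts. Let $\widehat p$ be a polynomial mapping whose zeros in $\overline\Delta$ all lie in $\Delta_\rho$, and let $\xi^0\in\Delta_\rho$. Choose $\lambda>0$ with $\lambda\|\widehat p\|^2\le1$ on $\overline\Delta$ and, for an integer $i\ge1$, put
\begin{equation}\label{eq:Q0}
\chi:=1-(1-\lambda\|\widehat p\|^2)^i,\qquad Q_0(\xi):=\xi+\chi(\xi)(\xi^0-\xi).
\end{equation}
Then $0\le\chi\le1$ and $\chi\asymp\|\widehat p\|^2$ on $\overline\Delta$. By convexity, $Q_0(\Delta_\rho)\subset\Delta_\rho$. On the compact set $\overline\Delta\setminus\Delta_\rho$, the mapping $Q_0$ tends uniformly to $\xi^0$ as $i\to\infty$. We fix $i$ so large that $Q_0(\overline\Delta)\subset\Delta_\rho$.

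To prove Assertion~(i), let $K$ be a union of components of $V=p^{-1}(0)$, where $p$ is a polynomial mapping. Take $d=\nu+2$ and arrange that $K\times[-1,1]\subset\Delta_\rho$. Choose $C$ with $\overline\Delta\subset[-C,C]^{\nu+1}$. Since $V$ has finitely many components, $K$ and $(V\setminus K)\cap[-C,C]^\nu$ are disjoint compact sets. By the Weierstrass approximation theorem, there is a polynomial $p_0$ with $|p_0|\le1$ on the first and $p_0>C$ on the second.

The zeros of $\widehat p(z,t):=(p(z),t-p_0(z))$ in $\overline\Delta$ are then exactly the graph of $p_0$ over $K$. Choose $\xi^0$ on this graph. The fixed-point set of $Q_0$ is the same graph, and the claim follows from Theorem~\ref{thm:main} and \eqref{eq:Gamma}.

To prove Assertion~(ii), take $d=\nu+\nu'+2$ and
\[
\widehat p(z,u,t):=\big(p(z),\ \|z-z^*\|^2+\|u\|^2+t^2-1\big),\qquad(z,u,t)\in\R^\nu\times\R^{\nu'}\times\R.
\]
Its zero set is compact, and we place it in $\Delta_\rho$. Fix any $\xi^0\in\Delta_\rho$. For small $\sigma>0$, the mapping $Q:=Q_0+\sigma\,(0,\widehat p\,)$ still sends $\overline\Delta$ into $\Delta_\rho$. As $Q_0-\mathrm{id}=\mathcal O(\|\widehat p\|^2)$, we have $\|Q-\mathrm{id}\|\asymp\|\widehat p\|$ near $(z^*,0,1)$. Near this point, the last component of $\widehat p$ can replace $t$ as a coordinate. We apply Theorem~\ref{thm:main} and include this coordinate in $\omega$.
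\end{proof}

We now bound the order in terms of the number of species. The dense polynomials $Z_j$ of Theorem~\ref{thm:main} are too large for this purpose. We use instead a sparse ring, in which all but three enzymes have ordinary substrate inhibition.

\begin{thm}\label{thm:order}
The following assertions hold:
\begin{description}
\item[(i)] if all complexes of a network with $m$ species contain at most two molecules, then every zero of $h$ has order at least $\frac12\,9^{1-m}$;
\item[(ii)] for each $q\ge1$, there is a ring network with $m=18q+21$ species for which $h$ has an isolated zero of order exactly $2^{-q}$.
\end{description}
\end{thm}

\begin{proof}
Kurdyka and Spodzieja \cite{KS} proved that a polynomial mapping $H$ of degree $D$ on $\R^m$ satisfies $\|H(c)\|\ge C\,\dist(c,H^{-1}(0))^{D(6D-3)^{m-1}}$ near each of its zeros, for some $C>0$. Assertion~(i) is the case $D\le2$, since $\exp$ is a diffeomorphism onto the positive orthant.

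For Assertion~(ii), arrange $d=3(q+1)$ metabolites around the ring in three consecutive blocks $y_{i,0},\dots,y_{i,q}$, for $i=1,2,3$. Denote the substrate and the product of an enzyme by $y$ and $y^+$. Set $(A_1,A_2,A_3):=(10,10,20)$ and
\begin{align*}
\ell&=9y-y^+, & Z&=2+y+y^++4y^2, &&\text{if }y=y_{i,j},\ j<q,\\
\ell&=(A_i+1)y-y^+, & Z&=A_i-9+y+2y_{1,0}+3y_{2,0}+4y_{3,0}-y^+, &&\text{if }y=y_{i,q}.
\end{align*}
In the second line, $y^+$ is one of $y_{1,0},y_{2,0},y_{3,0}$, so all coefficients are positive. These polynomials have four and five monomials, respectively, and hence $m=2d+12q+15=18q+21$. We give all enzymes the same small total $T$ and set $l:=\tau(1,\dots,1)$.

Introduce a variable $J$, and consider the residuals $\ell-(1+J)Z$ of all enzymes together with $\tau-l$. Near $(y,J)=(1,\dots,1,0)$, their norm is comparable to $\|G(y)\|+|1+J-\varphi_1(y)|$. By Proposition~\ref{prop:elim}, it suffices to study this system. With $u_{i,j}:=y_{i,j}-1$, $t_i:=u_{i,0}$, and $S:=2t_1+3t_2+4t_3$, the enzyme residuals are
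\[
r_{i,j}=-4u_{i,j}^2-2u_{i,j+1}-JZ\quad(j<q),\qquad r_{i,q}=A_iu_{i,q}-S-JZ,
\]
where $Z$ takes the values $8$ and $A_i$, respectively, at the base point.

Omit $r_{2,q}$ and linearise the other $d$ equations in the $d+1$ unknowns. We obtain $u_{i,j}=-4J$ for $j\ge1$ and $50J+S=100J+S=0$, so that $J=S=0$. As $T\to0$, the linearisation of $\tau=l$ then tends to $t_1+t_2+t_3=0$. For small $T$, the kernel is therefore a line on which $(t_1,t_2,t_3)$ is proportional to a vector $(1,t_2^*,t_3^*)$ close to $(1,-2,1)$. We fix such a $T$, with $|t_2^*|>1$. The $d$ equations define a regular analytic curve with parameter $t:=t_1$.

Let $M:=2^q$. The equations $r_{i,j}=0$, for $j<q$, determine $u_{i,q}$ as an analytic function of $(t_i,J)$. This function equals $-\frac12(2t_i)^M$ at $J=0$, and its derivative in $J$ at the origin is $-4$. Along the curve, all variables are $\mathcal O(|t|)$, and so
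\[
r_{i,q}=-A_i\big(\tfrac12(2t_i)^M+5J\big)-S+\mathcal O(|tJ|).
\]
From $r_{1,q}=r_{3,q}=0$ and $A_1\ne A_3$, we get $J=\mathcal O(|t|^M)$. Since $A_1=A_2$,
\[
r_{2,q}=r_{2,q}-r_{1,q}=5\cdot2^M\big(1-(t_2^*)^M\big)\,t^M+\mathcal O(|t|^{M+1}),
\]
and the leading coefficient is nonzero. Take $t$ and the vector $\omega$ of the other $d$ residuals as local coordinates. The norm of the whole system is then comparable to $|t|^M+\|\omega\|$, so the zero is isolated and has order $1/M$.
\end{proof}

\section{Application to the computation of steady states}

We first return to the methods of \cite{AFV}, run without a stopping test. A Levenberg--Marquardt direction with parameter $\mu_k$ has length at most $\|h(x_k)\|/(2\sqrt{\mu_k})$. LMTR keeps $\mu_k\ge\mu_{\min}>0$. LMLS has bounded step-sizes and $\mu_k\ge\xi_{\min}\|h(x_k)\|^\eta$, where $\xi_{\min}>0$ and $\eta<2$ in the experiments of \cite{AFV}. Both methods remain in the initial level set of $\psi$. With these parameters, their iterates therefore satisfy
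\begin{equation}\label{eq:steps}
\psi(x_k)\le\psi(x_0),\qquad\|x_{k+1}-x_k\|\le C\|h(x_k)\|^\varsigma,
\end{equation}
for constants $C,\varsigma>0$ that do not depend on $h$. The next result shows that such methods need not reach a zero, even when there is a single regular one.

\begin{prop}\label{prop:trap}
Let $\mathcal A,C,\varsigma>0$ and let $\nu$ be a positive integer. There is a ring network with affinity $\mathcal A$ such that
\begin{description}
\item[(i)] $h$ has a unique zero, and its Jacobian is nonsingular there;
\item[(ii)] there are $\nu$ disjoint closed balls without zeros of $h$. Each contains a local minimiser of $\psi$ and a nonempty open set of starting points from which no sequence satisfying \eqref{eq:steps} leaves the ball.
\end{description}
\end{prop}

\begin{proof}
Construct $Q_0$ as in Theorem~\ref{thm:sets}~(i) for a set $K$ of $\nu+1$ points, and let $Q_\sigma:=(1-\sigma)Q_0+\sigma\xi^0$ for $\sigma\in[0,1]$. In Theorem~\ref{thm:main}, we can use the forms $(1-\sigma)P_j+\sigma\ell_j(\xi^0)s^D$ for $Q_\sigma$. The resulting mappings $h_\sigma$ come from the same reactions, with rate constants continuous in $\sigma$. By \eqref{eq:Q0},
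\[
Q_\sigma(\xi)-\xi=\big(\sigma+(1-\sigma)\chi(\xi)\big)(\xi^0-\xi).
\]
For $\sigma>0$, the mapping $h_\sigma$ thus has a unique zero $x^*_\sigma$, near which $\|h_\sigma(x)\|\asymp\|x-x_\sigma^*\|$. This gives Assertion~(i).

As $\sigma\to0$, the point $x^*_\sigma$ tends to one of the $\nu+1$ zeros of $h_0$. Choose $\mathtt r$ so that the closed balls of radius $2\mathtt r$ about these zeros are disjoint. Let $\bar x$ be any of the other $\nu$ zeros. Choose $\varepsilon>0$ such that $C\varepsilon^\varsigma\le\mathtt r$ and $\|h_0\|>\varepsilon$ on the shell $\mathtt r\le\|x-\bar x\|\le2\mathtt r$.

For small $\sigma>0$, we have $\|h_\sigma\|>\varepsilon$ on the shell, $\|h_\sigma(\bar x)\|<\varepsilon$, and $x_\sigma^*\notin\mathbb B(\bar x,\mathtt r)$. Hence $\psi$ has a local minimiser inside $\mathbb B(\bar x,\mathtt r)$. A sequence satisfying \eqref{eq:steps} that starts in this ball with $\|h_\sigma(x_0)\|<\varepsilon$ can neither enter the shell nor jump over it.
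\end{proof}

\subsection{Computational complexity}

We now consider arbitrary algorithms, and refer to \cite{EY} for the classes PPAD and $\mathrm{FIXP}_a$. We use three published results.
\begin{description}
\item[(F1)] For some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three, with two actions per player and bounded payoffs \cite{Rubinstein}.
\item[(F2)] Given a three-player game and a rational $\varepsilon>0$ in binary, it is $\mathrm{FIXP}_a$-complete to find a point within $\varepsilon$ of an exact Nash equilibrium in the maximum norm \cite{EY}.
\item[(F3)] Consider a nonempty compact subset of $\R^\nu$, $\nu\ge2$, defined by $i$ weak polynomial inequalities, and a polynomial objective. Suppose that all these polynomials have degree at most four and integer coefficients of modulus at most $B$. Then the minimum is either zero or has modulus at least
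$\big(2^{4-\nu/2}\,4^\nu\max\{B,2\nu+2i\}\big)^{-\nu8^\nu}$ \cite{JPT}.
\end{description}

Both equilibrium problems will be written as variational inequalities on the box $\mathcal B:=[-\frac12,\frac12]^\nu$. For $g:\R^\nu\to\R^\nu$ and $z\in\mathcal B$, define
\[
\gap(z):=\max_i\max\big\{(\tfrac12-z_i)\,g_i(z),\ -(\tfrac12+z_i)\,g_i(z)\big\}\ge0.
\]
The gap vanishes if and only if, for each $i$, $g_i(z)>0$ implies $z_i=\frac12$ and $g_i(z)<0$ implies $z_i=-\frac12$. The next lemma attains a doubly exponentially small gap with a network of polynomial size and well-scaled data. The use of doubly exponential accuracy to approach an exact solution follows \cite{EHMS}.

\begin{lem}\label{lem:box}
There is an absolute constant $\kappa$ with the following property. Let $q\ge1$, and let each $g_i$ be a rational polynomial of degree at most two whose coefficients have absolute sum at most $\frac12$. In time polynomial in $q$ and the size of $g$, one can construct a ring network with rational rate constants and totals in $[m^{-\kappa},m^\kappa]$ such that
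\begin{equation}\label{eq:gap}
\gap(z(x))\le(3/4)^{2^q}+3^qm^\kappa\|h(x)\|,\quad\forall x\in\R^m.
\end{equation}
Here, $z(x)$ is the projection onto $\mathcal B$ of the vector with entries $\tanh((x_i-x_i')/2)$, for designated pairs $x_i,x_i'$ of coordinates of $x$.
\end{lem}

\begin{proof}
We first construct a polynomial system on a cube and then transfer it to a simplex. All implied constants are absolute.

Let $f(t):=(3t-4t^3)/2$. This is a multiple of a Chebyshev polynomial, and $|f|\le\frac12$ on $[-1,1]$. Introduce $k:=2q\nu$ variables $t_{i,j}\in[-1,1]$, for $1\le i\le\nu$ and $1\le j\le2q$. Abbreviate $z_i:=t_{i,2q}$ and $t_{i,0}:=g_i(z)$, and set
\begin{equation}\label{eq:gates}
\Phi_{i,j}:=\tfrac14t_{i,j-1}-t_{i,j}^3\quad(j\le q),\qquad\Phi_{i,j}:=f(t_{i,j-1})-t_{i,j}\quad(j>q).
\end{equation}
Suppose that $\|\Phi\|_\infty\le\varepsilon$. Since $|t_{i,0}|\le\frac12$ and $\frac14(\frac12+2\varepsilon)+\varepsilon\le(\frac12+2\varepsilon)^3$, induction gives $|t_{i,j}|\le\frac12+2\varepsilon$ for $j\le q$. For $j>q$, the same bound follows from $|f|\le\frac12$. Projecting all variables onto $[-\frac12,\frac12]$ therefore leaves a residual $\mathcal O(\varepsilon)$.

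The mappings $t\mapsto4t^3$ and $f$ preserve this interval and are $3$-Lipschitz on it. For the projected variables, with $t:=t_{i,q}$, we obtain
\begin{equation}\label{eq:chain}
g_i(z)=\tfrac12(2t)^{3^q}+\mathcal O(3^q\varepsilon),\qquad z_i=f^{\circ q}(t)+\mathcal O(3^q\varepsilon).
\end{equation}
If $|t|\le\frac14$, then $|2t|^{3^q}\le(3/4)^{2^q}$. If $t\ge\frac14$, then the main term of $g_i(z)$ is positive. In this case, iterating
\[
1-2f(t)=(1-2t)^2(1+t)\le\tfrac32(1-2t)^2
\]
gives $1-2f^{\circ q}(t)\le(3/4)^{2^q}$. The case $t\le-\frac14$ is symmetric. By \eqref{eq:chain},
\begin{equation}\label{eq:gap2}
\gap(z)\le(3/4)^{2^q}+\mathcal O(3^q\varepsilon).
\end{equation}

Now number the variables $t_1,\dots,t_k$, and write $t_i=u_i-u_i'$ with $u_i+u_i'=1$. Each polynomial in \eqref{eq:gates} has the form $p_i-t_i$ or $p_i-t_i^3$. We claim that $3\pm4p_i$ can be written as a polynomial in $(u,u')$ with nonnegative rational coefficients, of bounded degree and bounded coefficient sum. For $p_i=f(t_j)$, this is P\'olya's theorem for the two fixed polynomials $3\pm4f\ge1$. In the other cases, the coefficients of $4p_i$ have absolute sum at most one, and the claim follows from
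\[
1\pm t^\alpha=(u+u')^\alpha\pm(u-u')^\alpha,
\]
whose right side has nonnegative coefficients. Using $-t_i^3=-t_i+4u_iu_i'(u_i-u_i')$, we obtain
\[
4\Phi_i=u_i'-u_i+u_i'A_i-u_iB_i.
\]
Here, $A_i$ and $B_i$ are the above representations of $3+4p_i$ and $3-4p_i$, increased in the cubic case by $16u_i^2$ and $16(u_i')^2$, respectively.

Let $d:=2k$. For $\xi\in\overline\Delta$, put $(u,u'):=k\xi$, no longer imposing $u_i+u_i'=1$, and define
\[
V_i:=1+u_i'A_i-u_i(2+B_i),\qquad V_{k+i}:=1+u_iB_i-u_i'(2+A_i).
\]
Then $V_i+V_{k+i}=2(1-u_i-u_i')$, so the components of $V$ sum to zero. If all pair sums equal one, then $V_i=4\Phi_i$. Hence, when $\|V\|_\infty\le\frac12$, normalising each pair changes its entries by $\mathcal O(\|V\|_\infty)$, and
\begin{equation}\label{eq:V}
\|\Phi(t)\|_\infty=\mathcal O(\|V\|_\infty)\quad\text{for }t_i:=\frac{u_i-u_i'}{u_i+u_i'}.
\end{equation}

Homogenise $V$ with $s(\xi)$ to an absolute constant degree $D$. Before any cancellation, the coefficients of each $V_j$ have absolute sum at most an integer $\Lambda_0=\mathcal O(k^D)$. Set
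\[
Q_j:=\xi_js^{D-1}+V_j/\Lambda_0,\qquad\rho:=\frac1{2\Lambda_0(D!+1)}.
\]
The negative terms of $V_j/\Lambda_0$ are divisible by $\xi_j$, and so they are absorbed by $\xi_js^{D-1}$. The term $1$ of $V_j$ contributes $s^D/\Lambda_0$. Thus all coefficients of $Q_j$ lie in $[1/\Lambda_0,D!+1]$, and those of $Q_j-\rho Q_{j+1}$ lie in $[1/(2\Lambda_0),D!+1]$. As $\sum_jQ_j=1$ on $\overline\Delta$, Theorem~\ref{thm:main}~(ii) applies.

In the resulting network, $m\ge k$, and $\|V\|_\infty\le m^{\mathcal O(1)}\|h(x)\|$ whenever $\|h(x)\|\le1$. Moreover, the number $t_i$ in \eqref{eq:V} equals $\tanh(\frac12\ln(y_i/y_{k+i}))$. For $\kappa$ large enough, \eqref{eq:gap2} and \eqref{eq:V} give \eqref{eq:gap} whenever $m^\kappa\|h(x)\|\le1$. Otherwise, \eqref{eq:gap} holds because the gap is at most $\frac12$.
\end{proof}

We are now in a position to prove the hardness of both natural notions of an approximate zero.

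\begin{thm}\label{thm:hard}
There is a constant $\kappa'$ such that, for ring networks with $m$ species and rational rate constants and totals in $[m^{-\kappa'},m^{\kappa'}]$,
\begin{description}
\item[(i)] finding $x\in\mathbb Q^m$ with $\|h(x)\|\le m^{-\kappa'}$ is PPAD-hard;
\item[(ii)] finding $x\in\mathbb Q^m$ with $\dist(x,\Omega)\le\varepsilon$, for a rational $\varepsilon>0$ given in binary, is $\mathrm{FIXP}_a$-hard.
\end{description}
\end{thm}

\begin{proof}
To prove Assertion~(i), take a game as in (F1). Let $z_i+\frac12$ be the probability of the first action of player $i$. Let $g_i(z)$ be the payoff difference between that player's two actions, multiplied by a fixed positive constant so that Lemma~\ref{lem:box} applies. Then $\gap(z)$ is this constant times the largest regret of a player. For sufficiently large constants $q$ and $\kappa'$, \eqref{eq:gap} shows that $\|h(x)\|\le m^{-\kappa'}$ makes $z(x)$ an $\varepsilon_0/2$-approximate equilibrium. A sufficiently accurate rational approximation of $z(x)$ in $\mathcal B$ is computable in polynomial time.

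To prove Assertion~(ii), take a three-player game with at least two actions per player, and an accuracy $\varepsilon\in{]0,1[}$. Introduce variables $\sigma_{ia}\in[0,1]$ for the actions $a$ of player $i$, and $\lambda_i\in[0,1]$. The payoff $U_{ia}(\sigma)$ of action $a$ is bilinear in the variables of the other players. After an increasing affine rescaling, we may assume $0<U_{ia}<1$ on the whole cube. Assign the functions
\[
U_{ia}(\sigma)-\lambda_i\quad\text{to }\sigma_{ia},\qquad\sum_a\sigma_{ia}-1\quad\text{to }\lambda_i.
\]
Translating the cube to $\mathcal B$ and multiplying by a positive rational number gives a mapping $g$ as in Lemma~\ref{lem:box}.

Consider a point with zero gap. If $\lambda_i=0$, then all $\sigma_{ia}=1$, which forces $\lambda_i=1$. If $\lambda_i=1$, then all $\sigma_{ia}=0$, which forces $\lambda_i=0$. Hence $0<\lambda_i<1$ and $\sum_a\sigma_{ia}=1$. If $\sigma_{ia}>0$ and $b\neq a$, then $\sigma_{ib}<1$, and so $U_{ia}\ge\lambda_i\ge U_{ib}$. Thus $\sigma$ is a Nash equilibrium.

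Cover $\mathcal B$ by a grid of closed dyadic cubes with side between $\varepsilon/6$ and $\varepsilon/3$. On each cube, the minimum of the gap is the minimum of an extra variable in $[0,1]$ subject to inequalities of degree at most three. By (F3), there is $q$, polynomial in the input length, such that each of these minima is either zero or larger than $(3/4)^{2^q}$. Construct the network of Lemma~\ref{lem:box} with this $q$.

By \eqref{eq:gap}, for every $x^*\in\Omega$, a cube containing $z(x^*)$ contains a point with zero gap. If $\|x-x^*\|\le\varepsilon/3$, then $\|z(x)-z(x^*)\|_\infty\le\varepsilon/3$. Evaluating $z(x)$ to accuracy $\varepsilon/3$ therefore solves the problem in (F2).
\end{proof}

By Assertion~(i), unless all problems in PPAD are solvable in polynomial time, no algorithm attains $\|h(x)\|\le\varepsilon$ on all ring networks in time polynomial in the input length and $1/\varepsilon$. This applies equally to Levenberg--Marquardt, homotopy, and sequential conic methods.

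\section{Conclusion and further research}

We have characterised the steady-state sets of reversible mass-conserving networks, and shown that all of them occur with a single cycle of binding reactions and an arbitrarily small driving force. The non-isolated zeros and fractional orders allowed for in \cite{AAFV,AFV} thus do occur in the class of mappings studied there, and the order can be exponentially small in the number of species. No positive bound on the deficiency or on the number of cycles excludes these phenomena or the hardness in Theorem~\ref{thm:hard}.

Our results do not concern the particular genome-scale models solved in \cite{AFV}. They show that an explanation of that success must use more than reversibility, mass conservation, and elementary kinetics. It would be useful to know which restrictions on the pattern of inhibition suffice. It also remains to find the best constant in the exponent of Theorem~\ref{thm:order}, which lies between $1/18$ and $\log_29$, and the least number of species in a one-cycle network with infinitely many steady states.

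\end{document}
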